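# A Short Proof of the Minimax Rate for Adaptive Sensing of the Principal Eigenvector

Claude

*Autonomous unpublished manuscript*

## Abstract

Some sensors record only two linear measurements of each $d$-dimensional sample. Saad-Falcon, Ancelin and Romberg state that, with adaptive measurements, the minimax sine-squared error for the principal eigenvector has order $\lambda_1\lambda_2d^2/(\Delta^2t)$, and that a compressed Oja iteration attains it. We give a shorter, self-contained proof of both bounds. The upper bound follows from one drift inequality for one potential, with the original algorithm and step sizes. This also repairs a step in the original argument that needs Jensen's inequality in the wrong direction. The lower bound follows from one integration by parts on the sphere. We improve the stated lower-bound constant in every dimension. We improve the stated upper-bound constants above an absolute dimension threshold, and recover them up to an absolute factor below it.

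## 1 Introduction

Streaming principal component analysis (PCA) estimates the top eigenvector of a covariance matrix while keeping only one vector in memory. In a sensor array with few active channels, even the incoming sample is unavailable. The observer picks a few directions and sees the sample's projections onto them.

Saad-Falcon, Ancelin and Romberg (2025), henceforth SAR, study the case of two directions per sample. Their main theorem is the following.

**Theorem 1.1 (Informal).** *Let the samples be Gaussian, with leading covariance eigenvalues $\lambda_1>\lambda_2$ and gap $\Delta=\lambda_1-\lambda_2$.*

- ***Upper bound:*** *after $t$ samples, Algorithm 1 has expected sine-squared error $\mathcal O(\lambda_1\lambda_2d^2/(\Delta^2t))$.*
- ***Lower bound:*** *every method that takes two adaptive measurements per sample has worst-case expected error $\Omega(\lambda_1\lambda_2d^2/(\Delta^2t))$.*

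We prove this theorem without using any lemma from SAR. The proof has two parts:

- One potential controls the whole trajectory. It replaces the separate warmup and local analyses, and the sign-by-sign estimate of the cross-term.
- A half-page computation gives the lower bound. It replaces Assouad's lemma, the hypercube, the divergence estimates and the tuning of a perturbation size.

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 gives the formal statements, Section 5 explains the ideas, and Section 6 records what is not proved. Appendices A and B contain the complete proofs.

## 2 Related Work

### 2.1 Convergence of Streaming PCA

The iteration of Oja (1982) can linger near the equator, the set of directions orthogonal to the top eigenvector. Finite-sample analyses usually set this possibility aside as a failure event. Balsubramani et al. (2013) bound the expected error conditionally on a good event. Jain et al. (2016) and Pham et al. (2026) give bounds with probability $1-\delta$. Theorem 1.1 concerns an unconditional expectation, so the chance of remaining near the equator must itself decay like $1/t$.

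Our potential has two precedents. De Sa et al. (2015) use a martingale argument for a ratio of quadratic forms with a regularized denominator. Armstrong and Zeitouni (2014) bound small-ball probabilities of martingales using self-similar supersolutions of parabolic equations. We use a regularized ratio that is an explicit supersolution of this kind.

### 2.2 Adaptive Sensing

The sensing rule is due to Ongie et al. (2017), who analyzed noiseless data. The noisy theorem, the step sizes, and the idea that two measurements impose a fixed information budget are due to SAR. We know of no proof of Theorem 1.1 other than theirs.

### 2.3 Lower Bounds from Fisher Information

Our lower bound is a van Trees argument (Gill and Levit, 1995). Wahl (2021) proved a version with a uniform prior for principal subspaces in equivariant models. Barnes et al. (2019) treated sequential protocols by bounding the trace of the Fisher information one round at a time. We combine these two ideas and derive the needed inequality directly.

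## 3 Problem Setup

Let $d\ge2$ and $\lambda_1>\lambda_2\ge0$. The class $\mathcal G(\lambda_1,\lambda_2,d)$ consists of the laws $\mathcal N(0,\Sigma)$ on $\mathbb R^d$ such that $\Sigma\bar u=\lambda_1\bar u$ for a unit vector $\bar u$ and all other eigenvalues are at most $\lambda_2$.

The samples $v_t$ are independent with such a law. We observe $A_tv_t$, where $A_t\in\mathbb R^{2\times d}$ may depend on earlier observations and on independent randomness. The loss of a unit vector $u$ is $1-(\bar u^Tu)^2$.

### 3.1 Algorithm

**Algorithm 1 (compressed Oja iteration).** Draw $u_0$ uniformly from the unit sphere. For $t=0,1,\dots$:

1. Draw $b_t$ uniformly from the unit sphere of $u_t^\perp$.
2. Observe $g_t=u_t^Tv_t$ and $h_t=b_t^Tv_t$.
3. Let $u_{t+1}$ be the normalization of $(1+\eta_tg_t^2)u_t+\eta_tg_th_tb_t$.

We use the schedule of SAR, with the warmup length rounded up to an integer:
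$$
S=\frac{3\lambda_1\lambda_2d^2}{\Delta^2}+\frac{15\lambda_1d}{\Delta},\qquad t_0=\lceil(4S+1)\log(d/2)\rceil,
$$
$$
r_t=\frac{4S}{4S+(t-t_0)_+},\qquad \alpha_t=\frac{r_t}{2S},\qquad \eta_t=\frac{(d-1)\alpha_t}{\Delta}.
$$

## 4 Main Results

**Theorem 4.1 (Upper Bound).** *There is an absolute constant $C$ such that, for every $d\ge2$, every law in $\mathcal G(\lambda_1,\lambda_2,d)$ and every $t\ge t_0$, Algorithm 1 satisfies*
$$
\mathbb E[1-(\bar u^Tu_t)^2]\le\Big(\frac9{20}+\frac{C}{d^{1/3}}\Big)\frac{4S}{4S+t-t_0}.
$$

The proof is in Appendix A. For $t\ge2t_0$ the bound is $\mathcal O(S/t)$. As in SAR, this is the rate in Theorem 1.1 when the first term of $S$ dominates, that is, when $\lambda_2d\gtrsim\Delta$.

The formal upper bound in SAR asserts error at most $1/2$ at time $t_0$, and afterwards error at most
$$
\frac{4S+2}{4S+t-t_0}+\frac{(4S+1)^2}{2(4S+t-t_0)^2}.
$$
For $d\ge d_0:=(20C)^3$, Theorem 4.1 implies both assertions, halves the first term and removes the second. For $d<d_0$, it gives the displayed bound up to an absolute factor, and error at most $1/2$ from time $t_0+\mathcal O(S)$ onward.

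**Theorem 4.2 (Lower Bound).** *Let $d\ge2$ and $\lambda_2>0$. For every adaptive two-measurement scheme and every unit-vector estimator $\hat u$ based on $t$ samples,*
$$
\sup_{\mathcal G(\lambda_1,\lambda_2,d)}\mathbb E[1-(\bar u^T\hat u)^2]\ge\frac{(d-1)^2}{2d(d-1)+4t\Delta^2/(\lambda_1\lambda_2)}.
$$
*If $t\ge(d-1)^2\lambda_1\lambda_2/(36\Delta^2)$, the right side is at least $(d-1)^2\lambda_1\lambda_2/(148\,\Delta^2t)$.*

The proof is in Appendix B. SAR state the last bound with $864$ in place of $148$. Their proof also requires $d\ge9$ and $\Delta<\lambda_2\sqrt{2(d-1)}$, which we do not need. For $\lambda_2=0$ their bound is trivial.

**Comparison to Prior Work.** Put $c_t=\bar u^Tu_t$. The upper-bound argument of SAR rests on
$$
\mathbb E[c_{t+1}^2\mid c_t]\ge c_t^2+2\alpha_tc_t^2(1-c_t^2)-S\alpha_t^2c_t^2. \tag{1}
$$
It then uses the same recurrence for $m_t=\mathbb Ec_t^2$. This does not follow, because
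$$
\mathbb E[c_t^2(1-c_t^2)]=m_t(1-m_t)-\operatorname{Var}(c_t^2).
$$
Indeed, a constant process with $c_0^2\in\{0,1\}$ and $\mathbb Ec_0^2=1/d$ satisfies (1) and never improves. A proof therefore needs more information near the equator than (1) and the initial mean provide.

## 5 Proof Techniques

This section is motivation only. Take $\Delta=1$.

### 5.1 One Potential for Both Phases

Near the equator, a step multiplies $c$ on average by roughly $1+\alpha$ or more. It also adds noise of variance about $L\alpha^2u^T\Sigma u$, where $L$ is comparable to $\operatorname{tr}\Sigma$.

Without noise, $|c|^{-1/2}$ would be a suitable potential. It is integrable under the uniform initialization, and it contracts by $1+\alpha_t/2$ per step, which gives the rate $1/t$. To accommodate noise, we smooth it at a width $W$:
$$
H(c,W)=\frac{W^{3/4}}{c^2+W}\le|c|^{-1/2}.
$$
With $q=c^2/(c^2+W)-1/4$, differentiation gives
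$$
\tfrac12\partial_c^2H=3\,\partial_WH-4q^2H/W\le3\,\partial_WH.
$$
So adding noise of variance $\sigma^2$ costs no more than increasing $W$ by $3\sigma^2$. We let $W$ grow at the same rate as $c^2$, and subtract three times the noise variance at each step. A further factor $1-c^2$ makes the potential comparable to the loss at the final time.

### 5.2 One Integration by Parts

Draw $\bar u$ uniformly from the sphere. For fixed data, $(\hat u^T\bar u)^2-1/d$ is an eigenfunction of the spherical Laplacian. Integrating it by parts against the likelihood bounds the risk below in terms of the trace of the Fisher information. Each sample adds at most $4\Delta^2/(\lambda_1\lambda_2)$ to that trace, however its two directions were chosen.

## 6 Limitations and Future Work

We have not computed $C$ or $d_0$. The rates in Theorem 1.1 and the explicit lower bound are proved in every dimension, but the particular numerical constants of SAR's upper bound are proved only for $d\ge d_0$. Because of the gap after (1), we regard those constants as unverified for smaller $d$. We do not treat SAR's additional results on non-adaptive measurements and moving eigenvectors.

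## Appendix A: Proof of the Upper Bound

### A.1 The Potential

Rescale the samples and step sizes so that $\Delta=1$. Put
$$
n=d-1,\qquad\Lambda=\operatorname{tr}\Sigma,\qquad L=\tfrac{n}{n+2}(\Lambda+2\lambda_1-\lambda_2)\in[\Lambda/3,3\Lambda],\qquad\varphi_t=\sqrt{r_t/d}.
$$
Since $1\le\lambda_1\le\Lambda\le d\lambda_2+1$ and $S\ge3d\lambda_1(d\lambda_2+1)$,
$$
\max\{\alpha_t,\ \alpha_t\lambda_1\Lambda,\ \alpha_td\lambda_1\lambda_2\}\le\varphi_t^2\le1/d. \tag{2}
$$

Fix a horizon $T\ge t_0$ and define, backward in time,
$$
\psi_T=1,\quad\psi_t=\frac{\psi_{t+1}}{1+\alpha_t/2},\qquad\quad
\varepsilon_T=\tfrac32L\alpha_T,\quad\varepsilon_t=\frac{\varepsilon_{t+1}+3L\alpha_t^2}{1+2\alpha_t}.
$$
Because $\alpha_t(1-\alpha_t/2)\le\alpha_{t+1}\le\alpha_t$, backward induction gives $\frac65L\alpha_t\le\varepsilon_t\le\frac32L\alpha_t$. Hence
$$
k_t:=L\alpha_t/\varepsilon_t\in[\tfrac23,\tfrac56],\qquad\varepsilon_{t+1}=\varepsilon_t(1+2\alpha_t-3k_t\alpha_t),\qquad\varepsilon_t\lambda_1=O(\varphi_t^2). \tag{3}
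$$
For a unit vector $u$ with $c=\bar u^Tu$ and $a=u^T\Sigma u$, set
$$
W_t=\psi_t^4+\varepsilon_ta,\qquad Q_t=c^2+W_t,\qquad U_t=\psi_tW_t^{3/4}/Q_t,\qquad V_t=(1-c^2)U_t.
$$
The potential is $V_t$, evaluated at $u=u_t$.

### A.2 Moments of One Step

Fix $t<T$ and condition on $u_t=u$. We drop the subscript $t$. For a random variable, $X=O(x)$ means $(\mathbb E|X|^m)^{1/m}\le C_mx$ for every $m\ge1$, with $C_m$ depending only on $m$. By Hölder's inequality, such bounds can be multiplied.

The next iterate is $w/\|w\|$, where
$$
w=u+\tau b,\qquad\tau=\frac{\eta gh}{1+\eta g^2},\qquad\|w\|^2=1+\tau^2.
$$
Write $\xi=\tau\,\bar u^Tb$, so that $\bar u^Tw=c+\xi$.

We may assume $a>0$. This holds almost surely at time $0$ and is preserved by (6) below. Define
$$
e=\lambda_2+c^2-a,\qquad\theta=\lambda_1c^2/a,\qquad\nu=\|\Sigma u\|^2/a.
$$
The spectral bounds $\lambda_1c^2\le a\le\lambda_2+c^2$ and $a^2\le\|\Sigma u\|^2\le\lambda_1^2c^2+\lambda_2(a-\lambda_1c^2)$ give
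$$
0\le e\le\lambda_2,\qquad0\le\theta\le1,\qquad\lambda_1-a=1-c^2+e,\qquad a\le\nu\le\lambda_2+\theta\le a+e+\theta. \tag{4}
$$

For fixed $y$ we have $y^Tb=O(\|y\|/\sqrt d)$. Thus $b^T\Sigma b$ and $h^2$ are $O(\Lambda/d)$. Also $g^2=O(a)$, so $\tau^2\le(\eta gh)^2=O(\alpha d\varepsilon a)$. Together with (2), (3) and $\|\Sigma u\|^2\le\lambda_1a$, this yields
$$
\tau^2=O(\alpha),\qquad\xi^2=O(\alpha\varepsilon a)=O(\alpha\varphi^2),\qquad w^T\Sigma w/a=1+O(\sqrt\alpha\,\varphi). \tag{5}
$$

We also need a bound on the reciprocal of the last ratio. Write $v=\Sigma^{1/2}G$ with $G$ standard normal, and $\|y\|_\Sigma^2=y^T\Sigma y$. Since $\tau h$ has the sign of $g$, we have $|g|\le|v^Tw|\le\|G\|\|w\|_\Sigma$. Therefore
$$
\sqrt a\le\|w\|_\Sigma+|\tau|\|b\|_\Sigma\le\|w\|_\Sigma\big(1+\eta\|G\||h|\|b\|_\Sigma\big). \tag{6}
$$
The last factor is $1+O(\sqrt d\,\alpha\Lambda)=O(1)$, so $a/(w^T\Sigma w)=O(1)$.

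**Lemma A.1 (Moments).** *Let $B=\alpha^2(\lambda_1\lambda_2d^2+3\lambda_1d)$. There are numbers $\gamma\in[0,\alpha]$ and $\zeta\in[0,1]$, with $\alpha-\gamma\le3\alpha\eta a$, such that*
$$
\mathbb E[\tau b]=\gamma(\Sigma u-au),\qquad\frac{\lambda_1}{a}\mathbb E\tau^2\le B+\alpha\varphi^2,\qquad\mathbb E\xi^2=L\alpha^2a(1+\zeta e)+O(\alpha\varphi^2Q).
$$

*Proof.* Let $v_\perp=v-gu$. Averaging over $b$ gives
$$
\mathbb E_b[hb]=\frac{v_\perp}{n},\qquad\mathbb E_bh^2=\frac{\|v_\perp\|^2}{n},\qquad\mathbb E_b[h^2(\bar u^Tb)^2]=\frac{(1-c^2)\|v_\perp\|^2+2(\bar u^Tv_\perp)^2}{n(n+2)}.
$$
Since $\mathbb E[v\mid g]=g\Sigma u/a$, the first claim holds with $\gamma=\frac\alpha a\mathbb E\frac{g^2}{1+\eta g^2}$. The bound on $\alpha-\gamma$ follows from $\mathbb Eg^4=3a^2$.

The Gaussian fourth-moment formula gives
$$
\mathbb E[g^2\|v_\perp\|^2]=a(\Lambda+2\nu-3a),\qquad\mathbb E[g^2(\bar u^Tv_\perp)^2]=a\lambda_1+c^2(2\lambda_1^2-6\lambda_1a+3a^2).
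$$
Hence $\mathbb E\tau^2/a\le\alpha^2n(\Lambda+2\lambda_1)\le\alpha^2\big((d^2+d)\lambda_2+3d\big)$. By (2), this proves the second claim.

For the third, removing the denominator of $\tau$ changes $\mathbb E\xi^2$ by $O(\eta a\cdot\alpha\varepsilon a)$. This is $O(\alpha\varphi^2Q)$, because $\eta a\le\varphi^2+c^2$, $\varepsilon a\le Q$ and $\varepsilon a=O(\varphi^2)$. The terms above with an explicit factor $c^2$ contribute $O(\alpha^2\lambda_1\Lambda c^2)=O(\alpha\varphi^2Q)$. What remains is
$$
\tfrac n{n+2}\,\alpha^2a\,\big[(\Lambda+2\lambda_1-\lambda_2)+(2(\nu-a)+e-c^2)\big].
$$
The first parenthesis is at least $3$. By (4), the second lies in $[-c^2,\,3e+2\theta]$. Since $ac^2\le a\theta=\lambda_1c^2$, its part outside $[0,3e]$ again contributes $O(\alpha\varphi^2Q)$. ∎

### A.3 The Drift Inequality

**Lemma A.2 (Drift).** *For every $t<T$,*
$$
\mathbb E[V_{t+1}\mid u_t]\le\big(1+\tfrac13S\alpha^2+O(\alpha\varphi)\big)V+\big(\tfrac35S\alpha^2+O(\alpha\varphi^2)\big)c^2U.
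$$

*Proof.* Put $p=c^2/Q$, $q=p-\frac14\in[-\frac14,\frac34]$ and $\beta=\varepsilon a/W\in[0,1]$.

*Step 1 (Expand).* Let $W'=\psi_{t+1}^4\|w\|^2+\varepsilon_{t+1}w^T\Sigma w$ and $Q'=(c+\xi)^2+W'$. By (3) and (5),
$$
\omega:=\frac{W'}W-1=O(\sqrt\alpha\,\varphi),\qquad
\rho:=\frac{Q'}Q-1=\frac{2c\xi+\xi^2}{Q}+(1-p)\omega=\frac{2c\xi}{Q}+O(\sqrt\alpha\,\varphi),
$$
and $c\xi/Q=O(\sqrt\alpha)$. By (6), $W/W'=O(1)$. Since $c^2\le2(c+\xi)^2+2\xi^2$ and $\xi^2=O(W)$, also $Q/Q'=O(1)$.

We use the identity $(1+\rho)^{-1}=1-\rho+\rho^2-\rho^3Q/Q'$, and the bound $|(1+x)^\kappa-1-\kappa x|\le x^2$ for $x\ge-1$ and $0\le\kappa\le1$. They give
$$
\begin{aligned}
\frac{U_{t+1}}U&=\frac{(1+\alpha/2)(1+\tau^2)^{1/4}(1+\omega)^{3/4}}{1+\rho}\\
&=1+\frac\alpha2+\frac{\tau^2}4+q\omega-\frac{2c\xi}Q+\frac{4q\xi^2}Q+O(\alpha\varphi).
\end{aligned} \tag{7}
$$
In particular, $c(U_{t+1}/U-1)=O(\sqrt\alpha\,\varphi)$. By (5),
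$$
1-c_{t+1}^2=1-c^2+c(c\tau^2-2\xi)+O(\alpha\varphi^2),\qquad c\tau^2-2\xi=O(\sqrt\alpha\,\varphi).
$$
Multiplying by $U_{t+1}$, we get
$$
V_{t+1}=V\,\frac{U_{t+1}}U+\big(c^2\tau^2-2c\xi+O(\alpha\varphi^2)\big)U. \tag{8}
$$

*Step 2 (Average).* Lemma A.1 and (3) give $\mathbb E\xi=\gamma(\lambda_1-a)c$ and
$$
\begin{aligned}
\mathbb E\omega&=2\alpha+\beta\big(2\gamma(\nu-a)-3k\alpha\big)+N+O(\alpha\varphi),\\
4q\,\mathbb E\xi^2/Q&=k\alpha\beta q(3-4q)(1+\zeta e)+O(\alpha\varphi^2),
\end{aligned}
$$
where $N=(1-\beta)\mathbb E\tau^2+\beta\,\mathbb E[\tau^2b^T\Sigma b]/a$. Both $N$ and $\mathbb E\tau^2$ lie in $[0,B+\alpha\varphi^2]$, so $\frac14\mathbb E\tau^2+qN\le B+\alpha\varphi^2$.

Substitute into (7) and (8), using $(\lambda_1-a)U\ge V$ and $U=V+c^2U$. The result is
$$
\mathbb EV_{t+1}\le\big(1+B+D+O(\alpha\varphi)\big)V+\big(B+O(\alpha\varphi^2)\big)c^2U, \tag{9}
$$
where
$$
D=2\alpha p-2\gamma\big[(\lambda_1-a)p+c^2-\beta q(\nu-a)\big]-4k\alpha\beta q^2+k\alpha\beta\zeta e\,q(3-4q).
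$$

*Step 3 (Bound $D$).* By (4), the square bracket is at least $p+(p-q_+)e-q_+\beta\theta$, a quantity that is at most $1+e\le\lambda_1$. Substituting this quantity and then replacing $\gamma$ by $\alpha$ gives
$$
D\le2(\alpha-\gamma)\lambda_1+\alpha e\big[kq_+(3-4q)-2(p-q_+)\big]+\alpha\beta\big[2q_+\theta-4kq^2\big].
$$
If $q\le0$, both brackets are nonpositive. If $q>0$, the first is at most $\frac56\cdot\frac9{16}-\frac12<0$. Since $k\ge\frac23$ and $\theta\le1$, the second is then at most
$$
2q\theta(1-\tfrac43q)=\tfrac83q\theta(1-p)\le2\theta(1-p).
$$
Moreover, $\beta\theta(1-p)=\varepsilon\lambda_1p=O(\varphi^2)$. In both cases,
$$
D\le6\alpha\eta\lambda_1(\lambda_2+c^2)+O(\alpha\varphi^2)\le6\alpha^2\lambda_1d\,c^2+O(\alpha\varphi^2).
$$
Insert this into (9). The lemma follows from $V\le U$, $B\le\frac13S\alpha^2$ and $B+6\alpha^2\lambda_1d\le\frac35S\alpha^2$. ∎

### A.4 Proof of Theorem 4.1

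For $t\ge t_0$ we have $r_{t+1}=r_t/(1+\alpha_t/2)$, so $\psi_tr_t$ is constant on $[t_0,T]$. Also $(1+\frac1{4S})^{t_0}\ge d/2$. Consequently
$$
\psi_tr_t\le r_T\quad(t\le T),\qquad\psi_0\le\frac{2r_T}d,\qquad\sum_{t\ge0}\alpha_t\sqrt{r_t}\le2\log d+O(1). \tag{10}
$$
In the last sum, the warmup contributes $t_0/(2S)$, and the tail is $O(1)$ by comparison with an integral.

Let $M_t$ be the product of the multipliers of $V$ in Lemma A.2 over times $t,\dots,T-1$. Since $\frac13S\alpha_t^2=\alpha_tr_t/6$, (10) gives $M_t=O(d^{1/3})$. Each multiplier is also at most $(1+\alpha_t/2)^{1/3}\exp(O(\alpha_t\varphi_t))$, so
$$
M_{t+1}\le\big(1+O(d^{-1/3})\big)\psi_t^{-1/3}.
$$

Now iterate Lemma A.2. We use $c_t^2U_t\le\psi_t(\psi_t^3+O(\varphi_t^{3/2}))$, $\alpha_t\varphi_t^2=2S\alpha_t^2/d$ and $S\alpha_t^2\psi_t\le r_T\alpha_t/2$ to obtain
$$
\mathbb EV_T\le M_0\,\mathbb EV_0+\big(\tfrac35+O(1/d)\big)\,r_T\sum_{t<T}M_{t+1}\frac{\alpha_t}2\big(\psi_t^3+O(\varphi_t^{3/2})\big).
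$$
There are three contributions.

- **The initial term.** We have $V_0\le\psi_0|c_0|^{-1/2}$, and a uniform unit vector has $\mathbb E|c_0|^{-1/2}=O(d^{1/4})$. Thus $M_0\mathbb EV_0=O(d^{-5/12})\,r_T$.
- **The terms in $\varphi_t^{3/2}$.** By (10), they total $O(d^{-5/12}\log d)\,r_T$.
- **The terms in $\psi_t^3$.** The second bound on $M_{t+1}$ reduces them to a lower Riemann sum:
$$
\sum_{t<T}\frac{\alpha_t}2\psi_t^{8/3}=\sum_{t<T}(\psi_{t+1}-\psi_t)\psi_t^{5/3}\le\int_0^1x^{5/3}\,dx=\frac38.
$$

Hence $\mathbb EV_T\le(\frac9{40}+O(d^{-1/3}))\,r_T$. Finally, $1\le W_T\le1+O(1/d)$, so $1-c_T^2\le(2+O(1/d))V_T$. This proves the theorem. ∎

## Appendix B: Proof of the Lower Bound

Draw $\bar u$ uniformly from the sphere and set $\Sigma=\lambda_2I+\Delta\bar u\bar u^T$. It suffices to bound the Bayes risk $R=\mathbb E[1-(\hat u^T\bar u)^2]$ from below.

By conditioning on its internal randomness, we may take the method to be deterministic. We may also take the rows of each $A_i$ to be orthonormal, since any two measurements can be computed from an orthonormal pair whose span contains them.

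### B.1 The Information Budget

The observations $x=(x_1,\dots,x_t)$ have density
$$
p(x\mid\bar u)=\prod_{i=1}^t\mathcal N(x_i;0,K_i),\qquad K_i=\lambda_2I_2+\Delta y_iy_i^T,\qquad y_i=A_i\bar u,
$$
where $A_i$ is a function of $x_1,\dots,x_{i-1}$. Let $\nabla$ be the spherical gradient in $\bar u$. The score $\nabla\log p$ is a sum of $t$ Gaussian scores. Each has mean zero given $\bar u$ and the past, so they are orthogonal in $L^2$.

Fix a round and a unit tangent vector $z\perp\bar u$. The derivatives along $z$ are $\dot y=Az$ and $\dot K=\Delta(\dot yy^T+y\dot y^T)$. The conditional variance of this round's score along $z$ is
$$
\tfrac12\operatorname{tr}\big[(K^{-1}\dot K)^2\big]
=\Delta^2\big[(y^TK^{-1}y)(\dot y^TK^{-1}\dot y)+(y^TK^{-1}\dot y)^2\big]
\le\frac{2\Delta^2}{\lambda_1\lambda_2}\|Az\|^2.
$$
Here we used Cauchy–Schwarz, $K\succeq\lambda_2I_2$, and $y^TK^{-1}y=\|y\|^2/(\lambda_2+\Delta\|y\|^2)\le1/\lambda_1$.

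Over an orthonormal tangent basis, $\sum_z\|Az\|^2\le\|A\|_F^2=2$. Therefore
$$
\mathbb E\|\nabla\log p\|^2\le J:=\frac{4t\Delta^2}{\lambda_1\lambda_2}. \tag{11}
$$

### B.2 Proof of Theorem 4.2

For fixed $x$, let $f(\bar u)=(\hat u(x)^T\bar u)^2$. Its spherical Laplacian is $2-2d\,f$, and $\|\nabla f\|^2=4f(1-f)\le4(1-f)$.

Integrate by parts on the sphere against the smooth function $p(x\mid\cdot)$, and then integrate over $x$. Fubini's theorem applies by (11), and we obtain
$$
\mathbb E\langle\nabla f,\nabla\log p\rangle=\mathbb E[2d\,f-2]=2(d-1-dR).
$$
By Cauchy–Schwarz and (11),
$$
RJ\ge(d-1-dR)^2\ge(d-1)^2-2d(d-1)R.
$$
Rearranging gives the first claim. If $t\ge(d-1)^2\lambda_1\lambda_2/(36\Delta^2)$, then
$$
2d(d-1)\le4(d-1)^2\le\frac{144\,t\Delta^2}{\lambda_1\lambda_2},
$$
which gives the second. ∎
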